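# Sign Definite Controllability Gramians of Self-Damped Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the sign pattern of a continuous time linear system determines the sign pattern of its finite horizon controllability Gramian. We give a necessary and sufficient graph condition, for any number of inputs, for systems that are self-damped (every state has a negative loop) or have no negative cycle of length two. Without such cycles, the part of the graph reached by each input must be structurally balanced apart from its loops, and different inputs must agree on signs. Self-damped systems admit exactly one further family, the admissible brooms. These graphs contain negative feedback and can have oscillating impulse responses, yet their Gramians are entrywise positive for all weights and horizons.

## I. Introduction

A linear system

$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad A\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m},$$

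is herdable if all of its states can be driven above any threshold together. Ruf, Egerstedt and Shamma [1] showed that this holds exactly when there is a positive vector in the range of the controllability matrix $\mathcal C$, or equivalently of the Gramian

$$W(T)=\int_0^T e^{At}BB^{\top}e^{A^{\top}t}\,dt .$$

They call either matrix *sign definite* if the signs of its entries depend only on the signs in $(A,B)$. They prove that structural balance makes $\mathcal C$ sign definite [1, Theorem 5], but give no corresponding condition for $W$. This paper asks which graphs have a sign definite Gramian.

To see what is at stake, take the election campaign of [1] and suppose that it targets only community $i$. The input of least energy that takes the system from rest to $x_i(T)=1$ produces the final state $W_{:,i}/W_{ii}$. The Gramian is thus sign definite when the pattern of friends and enemies alone predicts who else gains and who loses. The matrix $W(T)$ is also the state covariance under white noise inputs, so we are equally asking when a signed graph determines the signs of all correlations.

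Earlier work falls into two groups. The first extends qualitative matrix theory [2] to herdability, through conditions on $\mathcal C$ for trees and balanced graphs [3] or for the existence of herdable weights [4].

The second concerns covariances. Positive systems have nonnegative Gramians, and monotonicity is a classical route to positive correlations [5]; see [6] for a recent use in signed networks. The trek rules of Varando and Hansen [7] and Hansen [8] expand a stationary covariance over pairs of walks. For self-damped systems this gives its sign when all such pairs agree, but leaves the sign open under negative feedback. The inverse problem of recovering edge signs from a covariance is studied in [9]. We know of no earlier characterization of sign definite Gramians.

The contributions are as follows.

- For graphs with no negative 2-cycle and arbitrary loops, agreement of all pairs of walks is shown to be necessary as well as sufficient.
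- For self-damped graphs, all exceptions to this rule are found. They form an infinite family, recognizable in polynomial time.
- As a consequence, we determine the self-damped single input graphs in which the cheapest way to raise any one state always raises all of them.

Section II states the characterization. Section III proves necessity and Section IV proves sufficiency. Section V gives consequences, and Section VI concludes.

### A. Notation

For functions on $[0,\infty)$, $\langle f,g\rangle$ is the function $T\mapsto\int_0^Tfg$. We write $D$ for the derivative, $*$ for convolution and $\hat f$ for the Laplace transform. If $f(0)g(0)=0$, then

$$D\langle f,g\rangle=\langle Df,g\rangle+\langle f,Dg\rangle. \tag{1}$$

For a proper real rational function $K$, $Kf$ is the zero state response of $K$ to $f$. We write $K\succeq0$ if $f\ge0$ implies $Kf\ge0$, and call $K$ *passive* if $\langle f,Kf\rangle\ge0$ for all continuous $f$. Three standard facts are used.

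**(F1)** A strictly proper $K$ with no pole in $\operatorname{Re}s\ge0$ and with $\operatorname{Re}K(\mathrm i\omega)\ge0$ for real $\omega$ is passive, by Parseval's identity. In particular, $(s+c)/(s^2+\gamma_1s+\gamma_0)$ is passive if $0<c\le\gamma_1$ and $\gamma_0>0$.

**(F2)** Sums and products preserve $\succeq0$, and $1/(1-K)\succeq0$ if $K\succeq0$ is strictly proper. For real $\alpha\ge\beta$, both $1/(s-\alpha)$ and $(s-\beta)/(s-\alpha)$ are $\succeq0$. If $q$ is a monic real quadratic whose non-real roots, if any, have real part at most $\alpha$, then $1/((s-\alpha)q)\succeq0$. For roots $\beta\pm\mathrm i\xi$, this follows on multiplying the transform of $e^{\beta t}(1-\cos\xi t)/\xi^2$ by $(s-\beta)/(s-\alpha)$.

**(F3)** If $Y(0)=0$ and $DY=MY+f$, where $f\ge0$ and the off-diagonal entries of $M$ are nonnegative, then $Y\ge0$.

## II. Characterizing Sign Definite Gramians via Graphs

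The signed graph $\mathcal G$ has an edge $j\to i$ of sign $\operatorname{sgn}A_{ij}$ when $i\ne j$ and $A_{ij}\neq0$. It has an edge $u_k\to i$ of sign $\operatorname{sgn}B_{ik}$ when $B_{ik}\ne0$. Nonzero diagonal entries are *loops* and are not counted as edges. Paths and cycles are directed and repeat no node. The sign of a walk is the product of the signs of its edges. A graph is *self-damped* if every state has a negative loop.

A *realization* is a pair $(A,B)$ with the signs of $\mathcal G$. In a *weak realization*, weights may also be zero.

**Definition 1** ([1]). The Gramian is *sign definite* if $W(T)$ has the same sign pattern for all realizations.

Multiplying $A$ by a positive constant rescales time, so neither this property nor the pattern depends on $T\in(0,\infty)$.

Let $V_k$ be the set of states reachable from $u_k$, and let $\mathcal G_k$ be the subgraph induced by $u_k$ and $V_k$. Then $W$ is the sum of the Gramians of the $\mathcal G_k$, padded with zeros. For a single input $u$ with column $b$, we write $x(t)=e^{At}b$, so that $W_{ij}=\langle x_i,x_j\rangle$.

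*Switching* by $\sigma\in\{\pm1\}^{V_k}$ replaces $x_i$ by $\sigma_ix_i$. It multiplies $W_{ij}$ by $\sigma_i\sigma_j$ and preserves the signs of cycles. A single input graph is *cooperative* if all its edges are positive. By Harary's theorem [10], $\mathcal G_k$ can be switched to a cooperative graph exactly when it is structurally balanced after its loops are deleted.

**Definition 2.** A *broom* is a single input graph whose states are a *handle* $1,\dots,p$ with $p\ge0$, a *hub* $w=p+1$, and a nonempty set of *leaves*, with the following edges.

- The *forward edges* $u\to1\to\dots\to p\to w$, and $w\to z$ for each leaf $z$, are present and positive.
- Every other edge is a *return edge*, leading from a state to a state strictly closer to $u$ along forward edges.
- There is at least one negative edge, and each negative edge leads from a leaf to the hub. Such a leaf is an *inhibitor*.

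When $p=0$, state $1$ is the hub. An edge raises the distance from $u$ by at most one, and a cycle contains at most one leaf. Hence every cycle of a broom is a forward path closed by one return edge.

**Definition 3.** A broom is *admissible* if

- **(A1)** every cycle avoiding the hub has length two;
- **(A2)** every cycle through the hub has length at most four;
- **(A3)** every positive cycle through the hub contains state $1$ or contains every inhibitor.

**Theorem 1.** *Suppose that each $\mathcal G_k$ is self-damped or has no negative 2-cycle. The Gramian is sign definite if and only if there are $\sigma^k\in\{\pm1\}^{V_k}$ such that*

1. *switching by $\sigma^k$ turns $\mathcal G_k$ into a cooperative graph or an admissible broom, for each $k$;*
2. *$\sigma^k_i\sigma^k_j=\sigma^l_i\sigma^l_j$ whenever $i,j\in V_k\cap V_l$.*

*In that case $\operatorname{sgn}W_{ij}=\sigma^k_i\sigma^k_j$ if $i,j\in V_k$, and $W_{ij}=0$ if no input reaches both states.*

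The only candidate for $\sigma^k_i$ is the sign of a shortest path from $u_k$ to $i$. Breadth first search finds these signs and the candidate handle, hub and leaves, so the conditions can be checked in polynomial time.

As an example, consider the self-damped cascade

$$u\to1\to\dots\to p\to w\rightleftarrows v,\qquad p\ge3,$$

in which only $v\to w$ is negative. Its Gramian is entrywise positive. Adding one positive edge has the following effect.

| Added edge | Gramian remains sign definite |
|---|---|
| $2\to1$ | yes |
| $3\to1$ | no |
| $v\to p$ or $v\to p-1$ | yes |
| $v\to p-2$ or $w\to p$ | no |
| $w\to1$ | exactly when $p=3$ |

## III. Necessary Graph Conditions

Call a single input graph *Gram-nonnegative* if $W(T)\ge0$ entrywise for all weak realizations and all $T$. Subgraphs inherit this property. In the test systems below, retained edges have weight $\pm1$ and all other weights, including loops, are zero unless stated otherwise.

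### A. Paths and Negative Edges

The first two lemmas need no assumption on loops.

**Lemma 1.** *Let $W$ be sign definite with pattern $S$. All paths from $u_k$ to $i\in V_k$ have the same sign $\sigma_i^k$, and $S_{ij}=\sigma^k_i\sigma^k_j$ for $i,j\in V_k$.*

*Proof.* By continuity, a nonzero entry $W_{ij}$ of a weak realization has sign $S_{ij}$. Retain only an out-tree rooted at $u_k$. Each $x_i$ on the tree is a monomial in $t$ whose sign is that of the tree path to $i$. So $S_{ij}$ is the product of the signs of the tree paths to $i$ and $j$.

Define $\sigma^k$ by an out-tree that spans $V_k$ and contains every edge leaving $u_k$. Then $S_{ij}=\sigma_i^k\sigma_j^k$. Any path $P$ from $u_k$ to $i$ is itself an out-tree. If $f$ is its first state, then $\sigma^k_f\sigma^k_i=S_{fi}=\sigma^k_f\operatorname{sgn}P$. ∎

For the rest of this section, $W$ is sign definite and $\mathcal H$ is $\mathcal G_k$ switched by $\sigma^k$. Thus $\mathcal H$ is Gram-nonnegative, and every path from its input $u$ is positive.

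**Lemma 2.** *If $v\to w$ is a negative edge of $\mathcal H$, every path from $u$ to $v$ ends with the edge $w\to v$. In particular, $\mathcal H$ is cooperative if it has no negative 2-cycle.*

*Proof.* A path from $u$ to $v$ contains $w$, since otherwise it would extend to a negative path. Suppose it has $p$ states before $w$ and $\ell\ge2$ edges from $w$ to $v$. Retain this path and $v\to w$. Then

$$\hat x_v=\frac1{s^p(s^{\ell+1}+1)}.$$

The rightmost poles are the simple non-real pair $e^{\pm\mathrm i\pi/(\ell+1)}$, so $x_v(T)=0$ for some $T>0$. The state two steps before $v$ equals $D^2x_v$, and

$$\langle D^2x_v,x_v\rangle(T)=-\langle Dx_v,Dx_v\rangle(T)<0,$$

a contradiction. ∎

### B. Graphs with a Negative 2-Cycle

A strongly damped state acts as a wire. The next lemma is the usual singular perturbation limit.

**Lemma 3.** *In a Gram-nonnegative graph, let $z$ be a state with a negative loop whose incident edges are positive. Suppose exactly one edge enters $z$, or exactly one leaves it. Delete $z$ and replace each walk $i\to z\to j$ by a new positive edge $i\to j$, or by an additional positive loop if $i=j$. The result is Gram-nonnegative, where the weights of parallel edges or loops are added.*

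*Proof.* By the degree assumption, any nonnegative weights on the new edges can be written as $\alpha_i\beta_j$ with $\alpha_i,\beta_j\ge0$. Give $z$ the loop $-a$, give $i\to z$ the weight $a\alpha_i$, and give $z\to j$ the weight $\beta_j$. Then

$$\int_0^tx_z=\alpha_u(1-e^{-at})+\sum_{i\neq u}\alpha_i\int_0^t(1-e^{-a(t-\tau)})x_i(\tau)\,d\tau,$$

with $\alpha_i=0$ for absent edges. Substitute this into the integrated equations of the other states. The result is a linear Volterra system. As $a\to\infty$, its kernel and free term converge boundedly almost everywhere on compact intervals to those of the reduced system. By Gronwall's inequality so do the solutions, and hence the Gramian entries converge. ∎

We call this operation *eliminating* $z$.

**Lemma 4.** *If $\mathcal H$ is self-damped and has a negative edge, it is a broom.*

*Proof.* Let $v\to w$ be negative, and let $P:u\to1\to\dots\to p\to w$ be any path to $w$. By Lemma 2, $P$ avoids $v$.

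Suppose an edge leads from one of $u,1,\dots,p$ to a state $z$ outside $P$. It is positive, and $z\ne v$ by Lemma 2. Retain it together with $P$ and $w\rightleftarrows v$, and eliminate $1,\dots,p$. Then $x_z=1$ and $x_w=\cos t$, so $\langle x_z,x_w\rangle=\sin T$ takes negative values. Thus no such edge exists, for any choice of $P$.

It follows that no edge skips forward along $P$, because the shortened path would have an edge to the first skipped state. Hence every path from $u$ to a state outside $P$ begins with $P$.

Next suppose $w\to z\to z'$ with $z,z'$ outside $P$. Here $z'\ne v$ by Lemma 2, while $z=v$ is possible. Retain these edges, $P$ and $w\rightleftarrows v$, and eliminate $1,\dots,p$. Then $x_w=\cos t$ and $x_{z'}=1-\cos t$, so $\langle x_w,x_{z'}\rangle(2\pi)=-\pi$, a contradiction.

Therefore every state outside $P$ is an out-neighbor of $w$, and no edge joins two of them. These states are the leaves. The same argument applied to any negative edge $v'\to w'$ shows that $v'$ is at maximal distance from $u$ and that $w'$ precedes it. So $v'$ is a leaf and $w'=w$. ∎

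### C. Admissibility

**Lemma 5.** *A self-damped Gram-nonnegative broom is admissible.*

*Proof.* In each case we retain the forward path to $w$, a negative cycle $w\rightleftarrows v$, and an offending cycle.

**(A3)** Let a positive cycle through $w$ avoid state $1$ and the inhibitor $v$. Eliminate its leaf, if it has one, and then the states $2,\dots,p$. This leaves $u\to1\to w\rightleftarrows v$ with a positive loop at $w$, to which we give weight $1$. Now $x_1=1$ and $\langle x_1,x_w\rangle=x_v$. Since $\hat x_v=1/(s(s^2-s+1))$, this function takes negative values.

**(A2)** Let a cycle through $w$ have length at least five, and choose $v$ on it if possible. Eliminate the handle states before the cycle and any surplus handle states on it. The cycle becomes

$$(1,2,3,w,v),\qquad(1,2,3,w,z)\qquad\text{or}\qquad(1,2,3,4,w),$$

where $z\ne v$ is a leaf. Give the states other than $w,v$ the loop $-a$. Give $v\to w$ the weight $-(1-\varepsilon)$, and give the return edge into $1$ the weight $\mu$. The characteristic polynomial is

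$$\chi=(s+a)^3(s^2+1-\varepsilon)-\mu$$

in the first case, and

$$\chi=(s+a)^4(s^2+1-\varepsilon)-\mu s$$

in the other two.

In the first case take $\arg(a+\mathrm i)=\pi/3$ and $\mu=\varepsilon|a+\mathrm i|^3$. In the others take $\arg(a+\mathrm i)=3\pi/8$ and $\mu=\varepsilon|a+\mathrm i|^4$. Then $0<a<1$ and $\chi(\pm\mathrm i)=0$. For small $\varepsilon>0$, the remaining roots are near $-a$.

The transform $\hat x_3$ is $(s^2+1-\varepsilon)/\chi$ in the first case and $(s+a)(s^2+1-\varepsilon)/\chi$ in the others. So $x_3$ equals $C\cos(t+\phi)$, with $C\ne0$, plus exponentially decaying terms. As $x_1=(D+a)^2x_3$,

$$\langle x_1,x_3\rangle(T)=\tfrac12(a^2-1)C^2T+O(1),$$

which is eventually negative.

**(A1)** Let the handle contain a cycle of length at least three. Elimination leaves $u\to1\to2\to3\to w\rightleftarrows v$ with the edge $3\to1$. Take $x_1(0)=a$ and

$$\dot x_1=-ax_1+a\theta^2x_3,\quad \dot x_2=x_1-\beta x_2,\quad \dot x_3=x_2-\beta x_3,$$
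$$\dot x_w=x_3-\xi^2x_v,\qquad \dot x_v=x_w .$$

Then $x_w=Gx_3$ with $G=s/(s^2+\xi^2)$, and for every continuous $g$,

$$\langle g,Gg\rangle(T)=\tfrac12\Big|\int_0^Te^{-\mathrm i\xi t}g(t)\,dt\Big|^2. \tag{2}$$

Put $\bar x_2=e^{-\beta t}\cosh\theta t$, $\bar x_3=e^{-\beta t}\sinh(\theta t)/\theta$ and $\bar x_w=G\bar x_3$.

We first choose $\beta,\theta>0$ and $\xi\ne0$ with

$$\int_0^1e^{-\mathrm i\xi t}\bar x_3(t)\,dt=0. \tag{3}$$

The function $\int_0^1te^{-\zeta t}dt=e^{-\zeta}(e^\zeta-1-\zeta)/\zeta^2$ has infinitely many zeros by Hadamard's factorization theorem, and none is real. A zero with $|\zeta|>2$ satisfies $e^{\operatorname{Re}\zeta}=|1+\zeta|>1$. By Hurwitz's theorem, a nearby zero $\beta+\mathrm i\xi$ persists when $t$ is replaced by $\sinh(\theta t)/\theta$ with $\theta$ small. This gives (3).

Let $U=\langle\bar x_2,\bar x_w\rangle$. By (1),

$$DU=-2\beta U+\theta^2\langle\bar x_3,G\bar x_3\rangle+\langle\bar x_2,G\bar x_2\rangle .$$

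By (2), the forcing is nonnegative, and it is positive for small $T>0$. Hence $U(1)>0$. Since $D\bar x_3=\bar x_2-\beta\bar x_3$, equations (2) and (3) give $\langle D\bar x_3,\bar x_w\rangle(1)=U(1)$.

Now let $a\to\infty$. Put $\varphi=ae^{-at}$ and $f=\varphi*x_3$. Then $x_1=\varphi+\theta^2f$ and $f=x_3-Df/a$, so

$$\langle x_1,x_w\rangle=\langle\varphi,x_w\rangle+\theta^2\langle x_3,x_w\rangle-\frac{\theta^2}{a}\langle Df,x_w\rangle. \tag{4}$$

With $g=te^{-\beta t}$ and $g_a=\varphi*g$, we have

$$x_3=g_a+\theta^2g_a*x_3,\qquad \bar x_3=g+\theta^2g*\bar x_3 .$$

On $[0,1]$, $0\le g_a\le t$ and $g_a=g+O(1/a)$. Gronwall's inequality gives $x_3=\bar x_3+O(1/a)$, $x_3=O(t)$ and $x_w=O(t^2)$, uniformly in $a$.

Evaluate (4) at $T=1$. The first term is $O(a^{-2})$, and so is the second by (2) and (3). The functions $f,x_w,Dx_w$ converge uniformly to $\bar x_3,\bar x_w,D\bar x_w$, so integration by parts gives $\langle Df,x_w\rangle(1)\to U(1)$. Thus

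$$\langle x_1,x_w\rangle(1)=-\theta^2U(1)/a+o(1/a),$$

which is negative for large $a$. ∎

## IV. Sufficient Graph Conditions

**Theorem 2.** *Every realization of a self-damped admissible broom has an entrywise positive Gramian for all $T>0$.*

The proof occupies Sections IV-A to IV-D.

### A. Reduction to the Column of the Hub

It suffices to prove $W\ge0$ for all realizations. Indeed, for small $\varepsilon>0$ the pair $(A+\varepsilon I,b)$ is also a realization. If $W^\varepsilon$ is its Gramian, then

$$W(T)=e^{-2\varepsilon T}W^\varepsilon(T)+2\varepsilon\int_0^Te^{-2\varepsilon t}W^\varepsilon(t)\,dt. \tag{5}$$

The shortest paths from $u$ are positive, so $W^\varepsilon(t)>0$ for small $t>0$. Hence $W^\varepsilon\ge0$ implies $W(T)>0$.

Rescale the states so that the forward edges have weight $1$. Denote the loops by $-a_i$ on the handle, $-d$ at the hub and $-c_z$ at a leaf $z$. For $i<p$ let $e_i\ge0$ be the weight of $i+1\to i$, and put $e_p=0$. By (A1), the handle has no other internal return edges. Each leaf satisfies

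$$W_{zw}=\langle x_z,(D+c_z)x_z\rangle\ge0 .$$

**Lemma 6.** *Fix a leaf $v$ and $c\ge0$. If $W_{iw}\ge cW_{iv}$ for all $i\le p$ and all $T$, then $W\ge0$.*

*Proof.* We have $DW=AW+WA^\top+bb^\top$, and only row $w$ of $A$ has negative off-diagonal entries. In the equations for $W_{ij}$ with $i,j\ne w$, write each $W_{lw}$ with $l\le p$ as $cW_{lv}$ plus a nonnegative function. Then (F3) applies to these entries. The entries of column $w$ are then nonnegative too. ∎

This settles $p=0$, so let $p\ge1$. By (A3), an edge from a leaf $z$ to the hub has weight $-\kappa_z\le0$. Hence

$$x_w=Gx_p,\qquad G=\Big(s+d+\sum_z\frac{\kappa_z}{s+c_z}\Big)^{-1}.$$

By (F1), $G$ is passive, so $W_{pw}\ge0$. By (A2) and (A3), edges from the hub or a leaf into the handle are of two types.

- *Type 1:* edges into state $1$, from the hub if $p\le3$ or from a leaf if $p\le2$.
- *Type 2:* edges $v\to j$ with $j\in\{p-1,p\}$ and $j\ge2$, where $v$ is the only inhibitor.

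### B. Brooms without Edges of Type 2

The following argument is modeled on the fact that two birth and death particles cannot pass each other without meeting [11]. Passivity supplies the sign where they meet.

Put $h_j=Gx_j$ and $Y_{ij}=\langle x_i,h_j\rangle$ for $1\le i\le j\le p$. Then $Y_{jj}\ge0$. For $j\ge2$ we have $x_j(0)=0$, so

$$Dh_j=h_{j-1}-a_jh_j+e_jh_{j+1}. \tag{6}$$

Let $g$ be the contribution of the edges of type 1 to $\dot x_1$, and put $Y_{0j}=\langle g,h_j\rangle$. For $1\le i<j\le p$, equation (1) gives

$$DY_{ij}=-(a_i+a_j)Y_{ij}+Y_{i-1,j}+e_iY_{i+1,j}+Y_{i,j-1}+e_jY_{i,j+1}. \tag{7}$$

No term on the right has its first index larger than its second.

We check that $Y_{0j}\ge0$ for $j\ge2$. For $j=p$ we have $h_p=x_w$, and $g$ is a nonnegative combination of the hub and leaf states, so $Y_{0p}\ge0$. If $g\ne0$, the only other case is $p=3$, $j=2$. There $g$ is a positive multiple of $x_w$ and $h_2=(D+a_3)x_w$, so $Y_{02}\ge0$.

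By (F3), $W_{iw}=Y_{ip}\ge0$ for all $i\le p$, and Lemma 6 applies with $c=0$.

### C. Edges of Type 2 with a Short Handle

From now on $v$ is the only inhibitor. Write

$$y=x_v,\qquad c=c_v,\qquad q=(s+c)(s+d)+\kappa_v,$$

and let $\mu$ and $\nu$ be the weights of $v\to p-1$ and $v\to p$. By continuity we may assume that $\mu,\nu,e_1,\dots,e_{p-1}$ are positive. We have $x_w=(D+c)y$ and $\hat x_j=\chi_j\hat y$ for $1\le j\le p$, where

$$\begin{aligned}
\chi_p&=q,\qquad \chi_{p-1}=(s+a_p)q-\nu,\\
\chi_{p-2}&=(s+a_{p-1})\chi_{p-1}-e_{p-1}\chi_p-\mu,\\
\chi_{j-1}&=(s+a_j)\chi_j-e_j\chi_{j+1}\qquad(1\le j\le p-2).
\end{aligned} \tag{8}$$

This subsection treats $p=2$ and $p=3$, where edges of type 1 may also be present. Put $U_i=W_{iw}$.

Let $\lambda$ be the largest real root of the cubic $\chi_{p-1}=(s-\lambda)q_1$. Since $\chi_{p-1}(-a_p)<0$, we have $\lambda>-a_p$, and hence $q(\lambda)>0$. The coefficient of $s$ in $q_1$ is $c+d+a_p+\lambda>c$. Since $\chi_{p-1}$ has positive derivative on $[0,\infty)$, the factor $q_1$ has no root there, so $q_1(0)>0$. By (F1), $(s+c)/q_1$ is passive. It maps $x_{p-1}$ to $(D-\lambda)x_w$.

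Put $r=\max(-\lambda,0)<a_p$ and $h=(D+r)x_w$. Then

$$\langle x_w,h\rangle\ge0,\qquad \langle x_{p-1},h\rangle\ge(r+\lambda)U_{p-1},\qquad r+\lambda\ge0. \tag{9}$$

For $i<p$, equation (1) gives

$$DU_i=-(a_i+r)U_i+\langle x_i,h\rangle+\sum_{l\ne i}A_{il}W_{lw}. \tag{10}$$

**The case $p=2$.** Equations (9), (10) and (F3) give $U_1\ge0$, and Lemma 6 applies.

**The case $p=3$, $c>a_2+a_3$.** Here

$$x_w=\frac{s+c}{(s+a_2)(s-\lambda)q_1}\,(x_1+e_2x_3+\mu y).$$

The larger of $-a_2$ and $\lambda$ exceeds $-c/2$, and so exceeds the real part of any non-real root of $q_1$. The smaller exceeds $-c$. By (F2), the displayed rational function is $\succeq0$. Every state other than $w$ is driven only through positive edges. So $x$ solves a linear Volterra system with nonnegative kernel and free term, and its Neumann series gives $x\ge0$.

**The case $p=3$, $c\le a_2+a_3$.** Write $\chi_1=\rho q-\psi$, where

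$$\rho=(s+a_2)(s+a_3)-e_2,\qquad \psi=\mu+\nu(s+a_2).$$

The roots of $\rho$ satisfy $\alpha_-<-a_i<\alpha_+$ for $i=2,3$. Thus $\chi_1(\alpha_+)<0$. Also $\chi_1(-r)<0$ by (8), because $\chi_2(-r)\le0$ and $q(-r)>0$. The largest real root $\lambda_+$ of $\chi_1$ therefore exceeds both $\alpha_+$ and $-r$. At $\lambda_+$, the polynomials $\rho$ and $\psi$ are positive, and hence so is $q$.

Put $s_*=-a_2-a_3-d-\lambda_+$, so that $s_*<\alpha_-<-r$. This point is farther than $\lambda_+$ from the midpoint of $\alpha_\pm$, so $\rho(s_*)>\rho(\lambda_+)$. Moreover $\psi(s_*)<\psi(\lambda_+)$, and

$$q(s_*)-q(\lambda_+)=(\lambda_+-s_*)(a_2+a_3-c)\ge0 .$$

Hence $\chi_1(s_*)>0$, and $\chi_1$ has a root $\lambda_-\in(s_*,-r)$.

Write $\chi_1=(s-\lambda_+)(s-\lambda_-)q_2$. The coefficient of $s$ in $q_2$ is

$$c+d+a_2+a_3+\lambda_++\lambda_->c .$$

A nonnegative root of $\chi_1$ must exceed $\alpha_+$. On $[0,\infty)\cap(\alpha_+,\infty)$, $q$ has positive derivative and $\psi/\rho$ decreases. So $\chi_1$ has at most one nonnegative root, counted with multiplicity, and $q_2(0)>0$. By (F1), $K=(s+c)/q_2$ is passive.

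Put $r'=-\lambda_+-\lambda_--r$. Since $\lambda_-<-r<\lambda_+$,

$$(s+r)(s+r')=(s-\lambda_+)(s-\lambda_-)+\delta\quad\text{with }\delta>0 .$$

Therefore $(D+r')h=Kx_1+\delta x_w$, and $V=\langle x_1,h\rangle$ satisfies

$$DV=-(a_1+r')V+\langle x_1,Kx_1\rangle+\delta U_1+e_1\langle x_2,h\rangle+A_{1w}\langle x_w,h\rangle .$$

With (9) and (10), this is a system of the form (F3) for $(U_1,U_2,V)$. Thus $U_1,U_2\ge0$, and Lemma 6 applies.

### D. Edges of Type 2 with a Long Handle

Let $p\ge4$. There are no edges of type 1, so $\hat y=1/\chi_0$.

Let $J_j$ be the principal submatrix of $A$ on the states $j+1,\dots,p$, and let $\rho_j=\det(sI-J_j)$, with $\rho_p=1$. Solving for these states in terms of $x_j$ and $y$, with $\hat x_0=1$, gives

$$\chi_j=\rho_j(q-\Phi_j),\qquad \Phi_j=\nu R_{pp}+\mu R_{p,p-1},\qquad R=(sI-J_j)^{-1}.$$

Entries of $R$ that do not exist are read as zero. Each $J_j$ is diagonally similar to an irreducible symmetric tridiagonal matrix. So its eigenvalues are real and simple, Cauchy interlacing applies, and $R_{pp}$ has a positive residue at each eigenvalue.

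Let $\alpha_1>\dots>\alpha_p$ be the eigenvalues of $J_0$, let $\gamma_l$ be the residue of $\Phi_0$ at $\alpha_l$, and put

$$\tau=\max\{0,(\alpha_1+\alpha_2)/2\}.$$

By continuity we may assume that every $\gamma_l$ and every $\chi_j(0)$ is nonzero, as this holds for a dense set of weights.

Part 1 of the next lemma is a phase condition of the kind used for negative imaginary systems [12]. Parts 2 and 3 allow us to treat unstable realizations.

**Lemma 7.**

1. *If $\operatorname{Re}s\ge\tau$ and $\operatorname{Im}s>0$, then $\operatorname{Im}(q-\Phi_j)(s)>0$ for all $j$.*
2. *There is $L\ge1$ with $\gamma_l>0$ for $l\le L$ and $\gamma_l<0$ for $l>L$. Moreover $\chi_0=q_0\prod_{l=1}^p(s-\lambda_l)$, where the $\lambda_l$ are real, $\lambda_l>\alpha_l$ for $l\le L$, and any non-real root of the quadratic $q_0$ has real part less than $\tau$.*
3. *If some $\chi_j$ has a positive root, so does $\chi_0$.*

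*Proof.* 1) We have $\operatorname{Im}q>0$, and $\operatorname{Im}R_{pp}<0$ whenever this entry exists. Suppose $J_j$ has eigenvalues $\alpha'_1>\dots>\alpha'_N$ with $N\ge2$. Then

$$R_{p,p-1}=\prod_{l=1}^{N-2}(s-\beta_l)\Big/\prod_{l=1}^N(s-\alpha'_l),$$

where the $\beta_l$ are the eigenvalues of $J_j$ with its last two rows and columns removed. Interlacing gives $\alpha'_{l+2}\le\beta_l\le\alpha'_l$ and $\alpha'_1+\alpha'_2\le2\tau$.

The angle $\vartheta(\alpha)=\arg(s-\alpha)\in(0,\pi)$ increases with $\alpha$. Hence

$$0<\sum_l\vartheta(\alpha'_l)-\sum_l\vartheta(\beta_l)\le\vartheta(\alpha'_1)+\vartheta(\alpha'_2)\le\pi .$$

The last inequality holds because $\operatorname{Im}[(s-\alpha'_1)(s-\alpha'_2)]\ge0$. So $\operatorname{Im}R_{p,p-1}\le0$.

2) Since $e_{p-1}R_{p,p-1}=(s+a_p)R_{pp}-1$, the residue $\gamma_l$ has the sign of $\nu+\mu(\alpha_l+a_p)/e_{p-1}$. This decreases with $l$, and it is positive for $l=1$ because $\alpha_1>-a_p$. This gives $L$.

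Put $\alpha_0=\infty$ and $\alpha_{p+1}=-\infty$. The function $q-\Phi_0$ has infinite limits of opposite signs at the ends of $(\alpha_l,\alpha_{l-1})$ for $l\le L$, and at the ends of $(\alpha_{l+1},\alpha_l)$ for $l>L$. These $p$ disjoint intervals give the roots $\lambda_l$. Part 1 locates any non-real roots.

3) The cubic $\chi_{p-1}$ is negative at each real root of $\chi_p=q$, so its largest real root exceeds them. Suppose the largest real root $\zeta$ of $\chi_j$ exceeds all real roots of $\chi_{j+1}$. Then $\chi_{j+1}(\zeta)>0$, so $\chi_{j-1}(\zeta)<0$ by (8). Thus $\chi_{j-1}$ has a root larger than $\zeta$, and the claim follows by induction. ∎

**The case $\tau=0$.** Now put $h_j=D\rho_j(D)y$ and $Y_{ij}=\langle x_i,h_j\rangle$ for $1\le i\le j\le p$. Then $h_j=K_jx_j$ with $K_j=s/(q-\Phi_j)$. We claim that $Y_{jj}\ge0$.

By Lemma 7(1), $1/(q-\Phi_j)$ has negative imaginary part when $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$. Hence $\operatorname{Re}K_j(\mathrm i\omega)\ge0$. As $\chi_j(0)\neq0$, all poles of $K_j$ in $\operatorname{Re}s\ge0$ are real and positive. They are simple with positive residues, since otherwise $1/(q-\Phi_j)$ would have positive imaginary part at nearby points of the upper half plane. Write

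$$K_j=K_j^\circ+\sum_{\zeta>0}\frac{r_\zeta}{s-\zeta},\qquad r_\zeta>0,$$

where the sum runs over these poles. Each term of the sum has negative real part on the imaginary axis, so $K_j^\circ$ is passive by (F1). This proves the claim if the sum is empty.

Otherwise $\chi_0$ has a positive root by Lemma 7(3). Then Lemma 7(2) and (F2) give $1/\chi_0\succeq0$, so $y\ge0$. The handle is a positive system driven by $y$, so $x_j\ge0$. Each term of the sum then contributes nonnegatively to $Y_{jj}$, and the claim again holds.

The recurrence for tridiagonal determinants shows that the new $h_j$ satisfy (6), and $h_j(0)=0$. Hence (7) holds with $Y_{0j}=0$, apart from the additional term $\mu\langle y,Dy\rangle\ge0$ when $(i,j)=(p-1,p)$. By (F3),

$$W_{iw}-cW_{iv}=\langle x_i,Dy\rangle=Y_{ip}\ge0,$$

and Lemma 6 applies.

**The case $\tau>0$.** We show that $s/\chi_0\succeq0$. Let $\zeta_1,\zeta_2$ be real with $\zeta_1+\zeta_2\ge2\tau$, and put $\zeta'=2\tau-\zeta_1\le\zeta_2$. Let $\tilde q$ be a monic real quadratic whose non-real roots have real part at most $\tau$. By (F2),

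$$\frac{s}{(s-\zeta_1)(s-\zeta_2)\tilde q}=\frac s{s-\tau}\Big(1+\frac{(\zeta_1-\tau)^2}{(s-\zeta_1)(s-\zeta')}\Big)\frac{s-\zeta'}{s-\zeta_2}\,\frac1{(s-\tau)\tilde q}\succeq0. \tag{11}$$

If $L\ge2$, apply (11) to $\lambda_1,\lambda_2,q_0$. The remaining factors $1/(s-\lambda_l)$ are $\succeq0$, so $s/\chi_0\succeq0$.

If $L=1$, apply (11) to $\alpha_1,\alpha_2,q$ to get $s/(\rho_0q)\succeq0$. Since $\alpha_1>0$ and $\gamma_l<0$ for $l\ge2$,

$$\frac{\Phi_0}q=\Big(\nu+\sum_{l\ge2}\frac{\gamma_l(\alpha_l-\alpha_1)}{s-\alpha_l}\Big)\frac1{(s-\alpha_1)q}\succeq0 .$$

Therefore

$$\frac s{\chi_0}=\frac s{\rho_0q}\cdot\frac1{1-\Phi_0/q}\succeq0 .$$

In both cases $Dy\ge0$, so $y\ge0$ and $x_w=(D+c)y\ge0$. The other states form a positive system driven by $x_w$, so $x\ge0$ and $W\ge0$. This completes the proof of Theorem 2. ∎

### E. Proof of Theorem 1

*(Necessity)* Lemma 1 gives the $\sigma^k$ and condition 2. If the switched $\mathcal G_k$ is not cooperative, it has a negative 2-cycle by Lemma 2, and so it is self-damped by hypothesis. Lemmas 4 and 5 show that it is an admissible broom.

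*(Sufficiency)* If the switched $\mathcal G_k$ is cooperative, then $x\ge0$, and each $x_i$ is positive for small $t>0$. So its Gramian is entrywise positive. If it is an admissible broom, it has a negative 2-cycle and is therefore self-damped, and Theorem 2 gives the same conclusion. Thus input $k$ contributes a term of sign $\sigma_i^k\sigma_j^k$ to $W_{ij}$ when $i,j\in V_k$, and zero otherwise. By condition 2, the nonzero contributions agree in sign. ∎

## V. Consequences for Balance and Herdability

A *trek* between $i$ and $j$ is a pair of walks from a common input to $i$ and to $j$. Its sign is the product of their signs. An input is *dedicated* to a state if its only edge enters that state.

**Corollary 1.** *Suppose that $\mathcal G$ has no negative 2-cycle, or that every state has a dedicated input. The loops may be arbitrary. Then $W$ is sign definite if and only if, for all $i$ and $j$ (possibly equal), all treks between $i$ and $j$ have the same sign.*

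*Proof.* If $i\rightleftarrows j$ and both states have dedicated inputs, Lemma 1 shows that sign definiteness forces the two edges to have the same sign. The trek condition forces this too. So we may assume that there is no negative 2-cycle, and Theorem 1 applies without brooms.

For $i=j$, the trek condition says that all walks from $u_k$ to $i$ have one sign $\sigma_i^k$, which is condition 1. For $i\ne j$ it is then condition 2. ∎

In particular, consider a single input that reaches every state of a graph with no negative 2-cycle. Then $W$ is sign definite exactly when the graph is structurally balanced apart from its loops.

Sign definiteness of $W$ and of $\mathcal C$ are independent properties. Take the edges $u\to1$, $u\to2$ and $1\to2$. With no loops and only $u\to2$ negative, $\mathcal C$ is sign definite [1] and $W$ is not. With all edges positive and negative loops, $W$ is sign definite while $(AB)_2$ takes both signs.

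**Corollary 2.** *Let $\mathcal G$ be self-damped, with a single input that reaches every state. The following are equivalent.*

1. *For every realization, horizon $T$ and state $i$, the input of least energy that takes the system from rest to $x_i(T)=1$ makes all states positive at time $T$.*
2. *Up to the sign of the input, $\mathcal G$ is cooperative or an admissible broom.*

*Proof.* The final state is $W_{:,i}/W_{ii}$, so statement 1 says that $W$ is always entrywise positive. This is the case of Theorem 1 in which $\sigma$ is constant. ∎

Herdability of brooms also follows from the triangular argument of [3, Proposition 6]. Corollary 2 adds that steering any single state optimally already herds the system from rest.

**Corollary 3.** *Let $\mathcal G$ be self-damped. If $W$ is sign definite, then $W(\infty)$ has the same sign pattern for all stable realizations. The converse holds if $\mathcal G$ has no negative 2-cycle or every state has a dedicated input.*

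*Proof.* Apply (5) to each switched $\mathcal G_k$. Its Gramian entries stay bounded away from zero as $T\to\infty$, which proves the first claim.

For the converse, give every state the loop $-1$ in the test systems of Lemmas 1 and 2. Since $W(\infty)$ is continuous on stable weak realizations, the proof of Lemma 1 is unchanged except for a factor $e^{-t}$.

In Lemma 2, give the negative edge the weight $-\kappa$. Then $\hat x_v=(s+1)^{-p}/((s+1)^{\ell+1}+\kappa)$, and

$$W_{wv}(\infty)=\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{Re}\big[(1+\mathrm i\omega)^\ell\big]\,|\hat x_v(\mathrm i\omega)|^2\,d\omega .$$

Let $\kappa$ increase to the stability limit $\sec^{\ell+1}\frac\pi{\ell+1}$. The integral of $|\hat x_v|^2$ diverges near $\omega=\pm\tan\frac\pi{\ell+1}$, where the first factor is negative because $\ell\ge2$. The rest of the integral stays bounded, so $W_{wv}(\infty)\to-\infty$.

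Thus both lemmas hold for $W(\infty)$. As in Corollary 1, the conditions of Theorem 1 follow, with every switched $\mathcal G_k$ cooperative. ∎

## VI. Conclusion

We characterized the sign patterns with a sign definite finite horizon Gramian, provided that the part of the graph reached by each input is self-damped or has no negative 2-cycle. Up to switching, each such part must be cooperative or an admissible broom, and different inputs must agree on signs.

Two cases are not classified here. The first is that of an input which reaches both a negative 2-cycle and a state without a negative loop. The hypothesis of Theorem 1 cannot simply be dropped. In the loopless graph $u\to1\to2\to w\rightleftarrows v\to z$ with only $v\to w$ negative, $x_w$ is a positive multiple of $1-\cos\xi t$ for some $\xi>0$. So $W>0$, although the graph is not a broom.

The second is the infinite horizon problem in the presence of negative 2-cycles, where further graphs qualify. Take the self-damped graph $u\to w\rightleftarrows v$, $u\to z$, with only $v\to w$ negative. Here $W_{wv}(\infty)>0$, and $W_{zw}(\infty)$ and $W_{zv}(\infty)$ are positive multiples of $\hat x_w$ and $\hat x_v$ at the positive point $-A_{zz}$. So $W(\infty)>0$ for all weights, while by Theorem 1 the finite horizon Gramian is not sign definite.
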